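# Graph Convolutions on Quantum Computers: a Separator Dichotomy for Classical Simulability with Graph Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum graph convolutional networks apply a bounded polynomial filter of degree $K$ to $C$-dimensional features on a graph with $N$ nodes. They can be dequantized when the adjacency matrix has low rank, a condition that sparse graphs never meet. We identify the graph property that decides simulability when the graph may be preprocessed and the features are read by queries. On a class of graphs closed under subgraphs, the cost of every filter can be estimated classically to additive error $\varepsilon$ in time $\mathrm{poly}(K,C,\log N,1/\varepsilon)$ if and only if the class has strongly sublinear separators. The algorithm covers all planar and minor-free graphs, with arbitrary degrees, weights and rank. Every other subgraph-closed class contains unweighted instances with a superpolynomial quantum query advantage and constant gradient variance. Both query bounds are governed by the square root of the size of the largest weak expander inside the graph.

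## 1 Introduction

Quantum graph convolutional networks (QGCNs) store all node features in one quantum state and apply a polynomial of the normalized adjacency matrix to it [1]. Given oracles for the data, their cost grows with the degree of the polynomial and only logarithmically with the size of the graph. It is natural to ask on which graphs a classical computer can do the same.

Iosif et al. [2] analyze the gradients of these models and use low-rank sampling [3, 4] to dequantize the simple graph convolution for rank up to about $N^{0.09}$. They also prove that the matrix has rank at least $N/s$ if it has at most $s$ nonzero entries per row. Their criterion therefore excludes sparse graphs, which the longer version [5] names as candidates for quantum advantage.

Other results leave a wide gap. General algorithms for functions of sparse matrices take time exponential in the polynomial degree [6, 7]. Geometrically local matrices can be handled efficiently because their light cones are small [8], but this fails already on a binary tree. These algorithms need no preprocessing. In the other direction, Montanaro and Shao [7] prove exponential lower bounds for sparse Hermitian matrices built from quantum circuits, with freely chosen sparsity pattern and signed entries.

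In this work we classify all subgraph-closed classes, allowing the classical algorithm to preprocess the graph but not the features. If a graph contains no large weak expander, every bounded filter is close in operator norm to a short sum of block-diagonal matrices with low-rank blocks. If it does contain one, an unweighted subgraph of that expander computes Forrelation [9]. To our knowledge, neither the classification nor its planar case was known.

## 2 Preliminaries: The Model and Its Inputs

Let $G=(V,E)$ have $N\ge2$ nodes. Let $\tilde A$ be its adjacency matrix with self-loops and positive weights, $\tilde D$ the diagonal matrix of row sums, and $\hat A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$. The graph is *unweighted* if all edges and loops have weight one. Logarithms are in base two.

A *filter* is a real polynomial $P$ with $|P|\le1$ on $[-1,1]$. Up to a factor of two, quantum singular value transformation implements any filter of degree $K$ with $O(K)$ calls to a block encoding [10]. Coefficients may have either sign, so this family is larger than the convex combinations of powers used for the variance calculation in [2].

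As in [2], each node carries a unit feature vector $x_v\in\mathbb C^C$ and a unit label vector $y_v\in\mathbb C^C$. They are encoded as $|\psi_X\rangle=N^{-1/2}\sum_v|v\rangle|x_v\rangle$, and likewise $|\psi_Y\rangle$. For an ansatz unitary $U$, the cost is

$$L=-\mathrm{Re}\langle\psi_Y|P(\hat A)\otimes U|\psi_X\rangle=-\mathrm{Re}\,\mathrm{Tr}(UM_P),\qquad M_P=\frac1N\sum_{u,v}P(\hat A)_{uv}|x_v\rangle\langle y_u|.\tag{1}$$

A Hadamard test estimates $L$ to constant error with $O(1)$ state preparations and $O(K)$ block-encoding calls. We write $z_u=\sum_vP(\hat A)_{uv}x_v$ for the filtered feature of node $u$.

For $0<h\le1$, a graph on $n$ nodes is an *$h$-expander* if every set $X$ of at most $n/2$ nodes has at least $h|X|$ neighbors outside $X$. Our graph parameter is

$$\mathrm{ex}_h(G)=\max\{|V(H)|:\ H\text{ is a subgraph of }G\text{ and an }h\text{-expander}\}.\tag{2}$$

A *balanced separator* is a set of nodes whose removal leaves components of at most $2n/3$ nodes.

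## 3 Simulability and Query Bounds

**Assumptions.** The graph is fixed before the features are supplied. The quantum model compiles it into a block encoding, and the classical algorithm compiles it into a data structure. A *query* returns $x_v$ and $y_v$ for one node $v$. Arithmetic operations have unit cost.

**Results.** The upper bound uses only the sparsity pattern. We state it for a general matrix $A$, which replaces $\hat A$ in the definitions of $M_P$ and $z_u$.

**Theorem 1.** *Let $A$ be Hermitian, with $\|A\|\le1$ and off-diagonal entries supported on the edges of $G$. For $K\ge1$ and $0<\varepsilon<1$, put*

$$\Lambda=\frac{K\log N}{\varepsilon},\qquad h=\frac{c\,\varepsilon^2}{K^5\log^2N},\qquad \xi=\mathrm{ex}_h(G),$$

*where $c>0$ is an absolute constant. From $A$, $K$ and $\varepsilon$ alone, one can build in time $\mathrm{poly}(N,\Lambda)$ a data structure of size $N\xi\,\mathrm{poly}(\Lambda)$. For any filter of degree at most $K$ and any features, each task below then takes randomized time $\mathrm{poly}(\xi,\Lambda,C)$.*

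*(a) Output $\widehat M$ with $\mathbb E\|\widehat M-M_P\|_F^2\le\varepsilon^2$, using $\sqrt\xi\,\mathrm{poly}(\Lambda)$ nonadaptive queries.*

*(b) Given a node $u$, output $\hat z_u$, where $N^{-1}\sum_u\mathbb E\|\hat z_u-z_u\|^2\le\varepsilon^2$. This uses $\xi\,\mathrm{poly}(\Lambda)$ queries.*

*(c) For arbitrary unit vectors $x,y\in\mathbb C^N$, estimate $y^\dagger P(A)x$ with mean-square error at most $\varepsilon^2$. This uses $\xi\,\mathrm{poly}(\Lambda)$ entry queries and samples from the distribution $|y_u|^2$.*

Part (a) reproduces the whole training landscape. Apply it to the Chebyshev polynomials $\mathsf T_0,\dots,\mathsf T_K$. Every filter $P=\sum_ka_k\mathsf T_k$ has $\sum_ka_k^2\le2$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $0.9$ the resulting estimate of $L$ has error at most $\varepsilon\sqrt{20C(K+1)}$ simultaneously for all filters and all $U$. This includes the gradients of the ansatz in [2], since each $\partial_\mu U(\theta)$ is unitary.

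Conversely, a large expander always contains a hard instance.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $G$ contain an $h$-expander on $n\ge2$ nodes, and let $R$ be an integer with $R\ge c_0\log n/h$ and $R^{40}\le n$. Then there are*

- *an unweighted subgraph $H$ of $G$, of maximum degree three, with between $\Omega(n/R^3)$ and $n$ nodes, and*
- *a filter of degree $K=O(R^{57})$,*

*for which estimating $L$ within $1/20$, with probability $2/3$, requires $\Omega(\sqrt n/R^{20})$ classical queries. This holds with $C=2$, one-hot features and labels, $U=I$, and unlimited preprocessing of $H$.*

The two query bounds share the factor $\sqrt{\mathrm{ex}_h(G)}$. At constant error, and in the worst case over subgraphs, they match up to factors $\mathrm{poly}(K,\log N)$ and a polynomial change in $K\log N$. Passing to a subgraph is necessary: the unweighted complete graph is an expander whose matrix $\hat A$ has rank one.

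## 4 Note on Advantage and Dequantization

A class has *strongly sublinear separators* if, for some $\alpha>0$, its $n$-node members have balanced separators of size $O(n^{1-\alpha})$. Examples include planar graphs [11], graphs excluding a fixed minor [12], and subgraphs of $k$-nearest-neighbor graphs with $k$ and the dimension fixed [13]. For subgraph-closed classes, this property is equivalent to polynomial expansion [14].

**Theorem 3.** *For a class $\mathcal G$ closed under subgraphs, the following are equivalent.*

*(i) $\mathcal G$ has strongly sublinear separators.*

*(ii) After preprocessing in time $\mathrm{poly}(N,K,1/\varepsilon)$, the tasks of Theorem 1 take time $\mathrm{poly}(K,C,\log N,1/\varepsilon)$ on all members of $\mathcal G$, for all weights and filters.*

*(iii) After unlimited preprocessing, $\mathrm{poly}(K,\log N)$ queries suffice to estimate $L$ within $1/20$, with probability $2/3$, for all unweighted members and all filters, with $C=2$ and $U=I$.*

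**Regimes of advantage.** Subgraph-closed classes thus fall into three regimes.

1. With strongly sublinear separators, any speed-up for these tasks is at most polynomial. For planar graphs, even the preprocessing takes only $N\,\mathrm{poly}(\Lambda)$ time (Appendix B.4).
2. If the class contains arbitrarily large $n$-node expanders with $h\ge1/\mathrm{polylog}(n)$, some filters of degree $\mathrm{polylog}(N)$ require $N^{\Omega(1)}$ classical queries at constant error.
3. In all remaining classes the advantage is superpolynomial, but Theorem 1 rules out the separation of regime 2.

**Trainability.** The hard instances have no barren plateau. With the one-qubit ansatz $U(\theta)=e^{-i\theta Z}$ and a uniform angle, every input used in the lower bound has $\mathrm{Var}(\partial_\theta L)\ge1/25$.

**Memory.** The same parameter controls the space advantage in a streaming model. Let $C=2$. All features and labels start at $|0\rangle$ and are changed by a stream of bit flips, read once. The graph and its data structure are read-only, and we count the memory carried through the stream.

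**Proposition 4.** *In this model, task (a) can be solved with $\sqrt\xi\,\mathrm{poly}(\Lambda)$ classical bits. There are absolute constants $c_1,c_2>0$ such that, on the instances of Theorem 2 with $R\ge c_1\log^2n/h$, estimating $L$ within $c_2/\log n$ requires $n^{1/3}/\mathrm{poly}(R)$ classical bits, whereas $O(\log^3n)$ qubits suffice.*

## 5 Discussion and Outlook

For a preprocessed graph, neither high rank nor exponentially growing neighborhoods are enough for a superpolynomial advantage in graph convolution. Such an advantage requires a large weak expander, and any large weak expander contains an instance that achieves it.

The lower bound is a worst-case statement about subgraphs and features, and its exponents are far from practical. It does not assert an advantage on a given data set. The upper bound relies on preprocessing. It therefore does not cover graphs available only through local queries, or attention layers whose edge weights depend on the features. Classifying those settings is a natural next step.

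# APPENDIX

Appendix A develops the graph decomposition used for both bounds. Appendices B and C prove Theorems 1 and 2. Appendix D derives Theorem 3 and Proposition 4, and Appendix E contains two helper lemmas.

## A Graph preliminaries

### A.1 A subdivision or a separator

A graph is *subcubic* if its maximum degree is at most three. An *$\ell$-subdivision* replaces its edges by internally disjoint paths of at most $\ell$ edges.

The next lemma is the procedure of Plotkin, Rao and Smith [15], with a sparse pattern as in [16] and node costs as in [17]. We prove the combination that we need.

**Lemma 5.** *Let an $n$-node graph have node costs $\omega(v)\ge1$ with total $\omega(V)\le W$, where $W\ge2$. Let $\Gamma$ be subcubic with $t$ nodes, let $0<\beta\le1$, and put $r=\lceil\log W/\beta\rceil$ and $s=4r+1$. In polynomial time one can find either*

*(1) a $2s$-subdivision of $\Gamma$ as a subgraph, or*

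*(2) a balanced separator $S\cup Z$ with $|S|\le ts$ and $\omega(Z)\le\beta\,\omega(V)$.*

*Proof.* We maintain a partition $V=X\sqcup Y\sqcup Z\sqcup S$, starting from $Y=V$, with three invariants:

- No edge joins $X$ to $Y$.
- $\omega(Z)\le\beta\,\omega(X)$.
- $S$ is a disjoint union of connected sets $S_\gamma$ of at most $s$ nodes, indexed by some nodes of $\Gamma$. Sets with adjacent indices are joined by an edge.

While $|Y|>2n/3$ and some node of $\Gamma$ has no set, perform the first applicable step.

1. If some $S_\gamma$ has no neighbor in $Y$, move it to $X$. The node $\gamma$ no longer has a set.
2. Suppose two nodes have distance greater than $2r$ in $G[Y]$, possibly infinite. Their balls of radius $r$ are disjoint, so one has at most $|Y|/2$ nodes. Let $B_0\subseteq\dots\subseteq B_r$ be the balls in $G[Y]$ around its center. Some $i<r$ has $\omega(B_{i+1}\setminus B_i)\le\beta\,\omega(B_i)$, since otherwise $\omega(B_r)>(1+\beta)^r\ge W$. Move $B_i$ to $X$ and $B_{i+1}\setminus B_i$ to $Z$.
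3. Otherwise, choose a node $\gamma$ without a set. For each neighbor $\gamma'$ that has a set, choose a node of $Y$ adjacent to $S_{\gamma'}$. Connect these nodes by at most two shortest paths in $G[Y]$, or take any single node if none was chosen. Move the resulting set $S_\gamma$, of size at most $4r+1$, to $S$.

Each step preserves the invariants. Steps 2 and 3 shrink $Y$, and step 1 occurs no more often than step 3, so there are at most $2n$ steps.

Suppose every node of $\Gamma$ obtains a set. Choose one connecting edge for each edge of $\Gamma$. A spanning tree of $S_\gamma$ contains at most three endpoints of these edges, and it has a node from which the tree paths to them are otherwise disjoint. These paths and edges give (1).

Otherwise the process ends with $|Y|\le2n/3$. Just before the last step, the active set $Y'$ had more than $2n/3$ nodes, and that step added at most $|Y'|/2$ nodes to $X$. Hence $|X|\le n-|Y'|/2\le2n/3$, which gives (2). $\square$

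### A.2 Dissections that rarely delete any node

A *dissection* of depth $d$ and width $w$ consists of a deleted set $Z$ and a chain

$$V\setminus Z=V_0\supseteq V_1\supseteq\dots\supseteq V_d=\emptyset$$

in which each component of $G[V_j]$ has at most $w$ nodes outside $V_{j+1}$.

**Proposition 6.** *Let $0<\delta<1$ and $h=c'\delta/\log^2N$, for a small absolute constant $c'$. In time $\mathrm{poly}(N,1/\delta)$ one can find $J=\lceil4\log N/\delta\rceil$ dissections of $G$, of depth $O(\log N)$ and width $O(\mathrm{ex}_h(G)\log^2N/\delta)$, such that every node is deleted in at most $\delta J$ of them.*

*Proof.* Put $d=\lfloor\log_{3/2}N\rfloor+1$, $\beta=\delta/(4d)$ and $W=N^4$. In Lemma 5 this gives $s=O(\log^2N/\delta)$. Fix a subcubic pattern $\Gamma$, and suppose for now that no call returns a subdivision.

Given costs, apply Lemma 5 to $G$, remove $S\cup Z$, and recurse on the components. Nothing remains after $d$ levels. Let the deleted set be the union of all sets $Z$. Obtain $V_j$ by also removing the sets $S$ of the first $j$ levels. Each component of $G[V_j]$ lies in a graph treated at level $j+1$, so the width is at most $s|V(\Gamma)|$. The graphs treated at one level are disjoint, so the deleted set costs at most $d\beta\,\omega(V)=\delta\,\omega(V)/4$.

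Start from unit costs and repeat this $J$ times, each time doubling the costs of the deleted nodes. The total cost never exceeds $N(1+\delta/4)^J\le N^4$. Thus $W$ remains a valid bound, and no node is deleted more than $4\log N\le\delta J$ times.

It remains to choose $\Gamma$. For an absolute $h_0>0$ and every $t$, one can construct in polynomial time a subcubic $h_0$-expander with between $t$ and $O(t)$ nodes. For example, replace the nodes of an explicit bounded-degree expander [18] by cycles. Try these patterns for $t=1,2,4,\dots$, until no call returns a subdivision. By Lemma 11, a returned subdivision is an $h_0/(30s)$-expander with at least $t$ nodes. For small $c'$ we have $h\le h_0/(30s)$, so the search stops with $t\le2\,\mathrm{ex}_h(G)$. $\square$

## B Detailed simulability calculations

### B.1 Deleting random nodes

A filter can concentrate an evenly spread input on very few nodes, so deleting a small fixed set may change the cost substantially. Averaging over deleted sets avoids this.

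**Lemma 7.** *Let $Z$ be a random set containing each node with probability at most $\delta$, and let $\Pi$ project onto the coordinates outside $Z$. Every filter of degree at most $K$ satisfies*

$$\|P(A)-\mathbb E\,P(\Pi A\Pi)\|\le\sqrt{8\delta K^5}.$$

*Proof.* Put $A'=\Pi A\Pi$ and $\Delta=A-A'=(I-\Pi)A+\Pi A(I-\Pi)$. A fixed vector $\zeta$ satisfies $\mathbb E\|(I-\Pi)\zeta\|^2\le\delta\|\zeta\|^2$. Therefore $\mathbb E\|\Delta\zeta\|\le2\sqrt\delta\|\zeta\|$.

Let $\mathsf U_k$ be the Chebyshev polynomials of the second kind. The three-term recurrence gives, for $k\ge1$,

$$\mathsf T_k(A)-\mathsf T_k(A')=\mathsf U_{k-1}(A')\Delta+2\sum_{j=1}^{k-1}\mathsf U_{k-1-j}(A')\,\Delta\,\mathsf T_j(A).\tag{3}$$

The factors to the right of $\Delta$ are deterministic contractions, and $\|\mathsf U_i(A')\|\le i+1$. Applied to a fixed unit vector, (3) thus has expected norm at most $2\sqrt\delta\,k^2$. Finally, $P=\sum_ka_k\mathsf T_k$ has $\sum_ka_k^2\le2$ by Parseval's identity, so $\sum_k|a_k|k^2\le\sqrt{2K^5}$. $\square$

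### B.2 Low-rank blocks

Apply Proposition 6 with $\delta=\varepsilon^2/(32K^5)$, and fix one dissection, of depth $d$ and width $w$. Let $A_j$ be $A$ with the rows and columns outside $V_j$ set to zero. Then

$$P(A_0)=\sum_{j=0}^dF_j,\qquad F_j=P(A_j)-P(A_{j+1})\ \ (j<d),\qquad F_d=P(0)I.\tag{4}$$

Each $F_j$ is Hermitian with norm at most two. It is block diagonal, the blocks being the components of $G[V_j]$ and the single nodes outside $V_j$.

The blocks have low rank by the Krylov argument used for updates of matrix functions [19, 20]. Let $B$ be a component of $G[V_j]$ and $S=B\setminus V_{j+1}$. Let $A_B$ and $A_B'$ be the restrictions of $A_j$ and $A_{j+1}$ to $B$. The range of $A_B-A_B'$ lies in the span of $e_v$ and $A_Be_v$ for $v\in S$. Since

$$A_B^k-(A_B')^k=\sum_{i<k}A_B^i(A_B-A_B')(A_B')^{k-1-i},$$

the range of the block $F_B$ lies in

$$\mathcal K_B=\mathrm{span}\{A_B^ie_v:\ v\in S,\ 0\le i\le K\}.$$

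For single nodes outside $V_j$, take $\mathcal K_B=\mathbb C$. In all cases,

$$\rho_B:=\dim\mathcal K_B\le\rho:=(K+1)w=\xi\,\mathrm{poly}(\Lambda),\qquad\|F_B\|\le2,\qquad\|F_B\|_F^2\le4\rho.\tag{5}$$

The space $\mathcal K_B$ does not depend on the filter. The data structure stores the blocks and a matrix $Q_B$ whose columns are an orthonormal basis of $\mathcal K_B$. It also stores $Q_B^\dagger F_BQ_B$ for $P=\mathsf T_0,\dots,\mathsf T_K$, and prefix sums of the weights $\tau_v=\|Q_B^\dagger e_v\|^2$.

Over all dissections and levels, this takes $O(JdK\rho N)$ numbers and is computable in polynomial time. Since $F_B$ is Hermitian, $F_B=Q_B(Q_B^\dagger F_BQ_B)Q_B^\dagger$. Any entry can therefore be evaluated, for any filter, in time $\mathrm{poly}(\rho)$.

### B.3 The estimators

Let $\widetilde F$ be the average of (4) over the $J$ dissections. Lemma 7 gives $\|\widetilde F-P(A)\|\le\varepsilon/2$. Replacing $P(A)$ by $\widetilde F$ thus introduces bias at most $\varepsilon/2$ in each task. For (a), this follows from the identity $\mathrm{Tr}(OM_P)=\langle\psi_Y|P(A)\otimes O|\psi_X\rangle$, applied to all $O$ with $\|O\|_F\le1$. It suffices to give unbiased estimators for $\widetilde F$ with variance at most $\varepsilon^2/2$.

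Every sample begins by choosing a dissection and a level $j\in\{0,\dots,d\}$ uniformly. Write $F=F_j$, so that $(d+1)\,\mathbb EF=\widetilde F$.

**Part (a).** We use two independent lists, as in classical algorithms for Forrelation [9, 21]. Choose a block $B$ with probability $|B|/N$. Draw $u_1,\dots,u_q$ and $v_1,\dots,v_q$ independently and uniformly from $B$, where $q=\lceil\sqrt\rho\,\rceil$. Output

$$\frac{d+1}{q^2}\sum_{i,i'}\Xi(u_i,v_{i'}),\qquad\Xi(u,v)=|B|\,F_{uv}\,|x_v\rangle\langle y_u|.\tag{6}$$

Its mean is $N^{-1}\sum_{u,v}\widetilde F_{uv}|x_v\rangle\langle y_u|$. Conditional on $B$, (5) gives

$$\mathbb E\|\Xi\|_F^2\le4\rho,\qquad\mathbb E_u\|\mathbb E_v\Xi\|_F^2\le\frac1{|B|}\sum_{u\in B}\Big\|\sum_vF_{uv}x_v\Big\|^2\le4.$$

The second bound also holds with $u$ and $v$ exchanged. Expand the squared norm of the sum in (6). The $q^2$ terms sharing both indices have expectation at most $4\rho$, and every other term has expectation at most $4$. The second moment of (6) is therefore at most $8(d+1)^2$. Average $\lceil16(d+1)^2/\varepsilon^2\rceil$ independent samples.

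**Part (b).** Let $B$ be the block containing $u$. Draw $v$ uniformly from $B$ and output $(d+1)|B|F_{uv}x_v$. This is unbiased. Its second moment, averaged over $u$, is at most

$$(d+1)^2\,\mathbb E\sum_B\frac{|B|}N\|F_B\|_F^2\le4(d+1)^2\rho.$$

Average $\lceil8(d+1)^2\rho/\varepsilon^2\rceil$ samples.

**Part (c).** Draw $u$ with probability $|y_u|^2$, and let $B$ be its block. If $\rho_B=0$, output zero. Otherwise draw $v\in B$ with probability $\tau_v/\rho_B$ and output

$$(d+1)\frac{\rho_BF_{uv}x_v}{\tau_vy_u}.$$

We have $\sum_u|F_{uv}|^2\le4\tau_v$. Columns with $\tau_v=0$ therefore vanish, so the mean is $y^\dagger\widetilde Fx$. The same inequality bounds the second moment by $4(d+1)^2\rho\|x\|^2$. Averaging as in (b) completes the proof of Theorem 1. $\square$

### B.4 Example: planar graphs

For planar graphs, Baker's layering [22] can replace Proposition 6. Take breadth-first layers in each component, and delete one residue class of layers modulo $J=\lceil1/\delta\rceil$. Each node is deleted for exactly one residue.

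A planar graph on $n$ nodes with a rooted spanning tree of depth $J$ has a tree decomposition of width $O(J)$, computable in time $O(Jn)$ [23]. This applies to each remaining band of layers after the earlier layers are contracted to a root. Removing centroid bags recursively gives a dissection of width $O(J)$ and depth $O(\log N)$. The stored matrices then require $\mathrm{poly}(\rho)$ sparse matrix–vector products and inner products per block. The total preprocessing time is $N\,\mathrm{poly}(\Lambda)$.

## C Detailed lower bound calculations

We build a subgraph whose slow modes imitate a hypercube. Large shallow trees play the role of its vertices, and bundles of long paths play the role of its edges. All hidden constants are absolute, and choosing $c_0$ large makes $R$ as large as needed.

### C.1 The subgraph

Put

$$p=R^{25},\qquad b=R^{34},\qquad\sigma=R^2/p=R^{-23},\qquad\kappa=\sigma/(3b).$$

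Let $m$ be the largest multiple of eight with $2^m\le n/(5R^{37})$. Then $8\le m\le R$ and $2^m=\Omega(n/R^{37})$. In this appendix, $u,v\in\{0,1\}^m$ denote cube vertices.

Define a subcubic pattern $\Gamma$ as follows. For each $u$, take a complete binary tree with $2^{\lceil\log b\rceil}$ leaves, and replace each edge by a path of length $R$. For each cube edge $uv$, join the two trees by $R^3$ paths of length $p$, called *links*. The links end at distinct leaves, called *ports*. This pattern has at most $5\cdot2^mR^{35}\le n/R^2$ nodes.

Apply Lemma 5 to the expander, with unit costs, $W=n$ and $\beta=h/12$. Then $2s\le R$. Outcome (2) would give a balanced separator of size at most $n/(2R)+hn/12<hn/6$, contradicting Lemma 10. The expander therefore contains an $R$-subdivision of $\Gamma$.

Its path lengths are uneven, so we prune it in two ways.

**Equalizing the links.** Each link $e$ now has length $p_e\in[p,Rp]$. For a cube edge $uv$, the numbers $1/p_e$ are each at most $\sigma R^{-2}$ and sum to at least $\sigma$. Keep links until their sum first reaches $\sigma$, and discard the rest. The retained sum satisfies

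$$\sigma\le\sigma_{uv}\le\sigma(1+R^{-2}).\tag{7}$$

**Equalizing the trees.** Each tree now has depth at most $R^2\lceil\log b\rceil\le R^3$, and it has at most $R^4$ ports. The paths from its root to its ports cover at most $R^7+1\le b$ nodes. Keep a subtree $B_u$ with exactly $b$ nodes that contains the root and the retained ports.

Let $H$ consist of these subtrees and the retained links. From now on, $N$, $\tilde D$ and $\hat A$ refer to the unweighted graph $H$. The links of one cube edge have at most $R^4p$ interior nodes. The sum $\mathrm{vol}_u$ of the diagonal entries of $\tilde D$ over $B_u$ equals $3b-2$ plus the number of retained ports. Hence

$$N=2^mb\,(1+O(R^{-4})),\qquad\mathrm{vol}_u=3b\,(1+O(R^{-30})).\tag{8}$$

Nodes of degree three in $B_u$ are at distance at least $R$ from each other, so there are at most $1+b/R$ of them. The number of leaves is larger by two. Thus all but an $O(1/R)$ fraction of the nodes of $H$ have degree two.

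### C.2 The slow modes

Write $\mathcal L_H$, $\mathcal L_{B_u}$ and $\mathcal L_\square$ for the combinatorial Laplacians of $H$, $B_u$ and the cube. Note that $I-\hat A=\tilde D^{-1/2}\mathcal L_H\tilde D^{-1/2}$.

For a real vector $a$ on the cube, let $\psi_a^0$ equal $a_u$ on $B_u$ and zero in the interior of the links. Define $\Psi_0a=\tilde D^{1/2}\psi^0_a/\sqrt{3b}$. By (8), $\Psi_0^T\Psi_0=I+O(R^{-30})$.

**Lemma 8.** *There is a linear map $\Psi$ such that*

$$\|\Psi-\Psi_0\|=O(R^{-2}),\qquad\|\kappa^{-1}(I-\hat A)\Psi-\Psi\mathcal L_\square\|=O(R^{-1}).$$

*Proof.* Let $\mathcal L_\sigma$ be the cube Laplacian with edge weights $\sigma_{uv}$, and put $a'_u=(\mathcal L_\sigma a)_u/\mathrm{vol}_u$. By (7), $\|\mathcal L_\sigma-\sigma\mathcal L_\square\|\le2m\sigma R^{-2}$. Together with (8), this gives

$$\|a'-\kappa\mathcal L_\square a\|=O(\kappa/R)\|a\|.\tag{9}$$

We first spread the currents from the links over each tree. Let $\phi_u$ vanish at the root of $B_u$ and solve

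$$\mathcal L_{B_u}\phi_u=a'_u\,\tilde D\mathbf 1_{B_u}-\sum_e\frac{a_u-a_{v(e)}}{p_e}\,\mathbf 1_{\mathrm{port}(u,e)}.\tag{10}$$

The sum runs over the links at $B_u$, and link $e$ leads to $B_{v(e)}$. The right side sums to zero, so the solution exists, is unique, and is linear in $a$.

Put $\iota_u=\sum_{v\sim u}\sigma_{uv}|a_u-a_v|$, so that $\|\iota\|\le4m\sigma\|a\|$. The right side of (10) has $\ell^1$ norm at most $2\iota_u$. The change of $\phi_u$ across a tree edge is the sum of that right side over the subtree below the edge, so it has modulus at most $\iota_u$. Therefore $\phi_u^*:=\max|\phi_u|\le R^3\iota_u$, and

$$\|\phi^*\|\le4R^{-19}\|a\|.\tag{11}$$

Let $\psi_a$ equal $a_u+\phi_u$ on $B_u$, and interpolate linearly along each link. Define $\Psi a=\tilde D^{1/2}\psi_a/\sqrt{3b}$.

On the trees, $(\Psi-\Psi_0)a$ has norm $O(\|\phi^*\|)$. On a link between $B_u$ and $B_v$, we have $|\psi_a|\le\max(|a_u|+\phi^*_u,\,|a_v|+\phi_v^*)$. The link interiors thus contribute squared norm $O(mR^4p/b)\|a\|^2=O(R^{-4})\|a\|^2$. This proves the first bound.

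For the second bound, $\mathcal L_H\psi_a$ vanishes in the interior of each link. At a port, the current $(a_u-a_v)/p_e$ cancels the corresponding term of (10). Hence

$$\mathcal L_H\psi_a=\tilde D\psi^0_{a'}+\eta,$$

where $\eta$ is supported on the ports and has modulus at most $(\phi^*_u+\phi^*_v)/p_e$ at each end of a link $e$ between $B_u$ and $B_v$. Bounding the $\ell^2$ norm within each tree by the $\ell^1$ norm, and using (11), we obtain

$$\|\eta\|\le4m\sigma\|\phi^*\|\le16\sigma R^{-18}\|a\|.$$

Since $\sigma=3b\kappa$ and $\sqrt b=R^{17}$,

$$\|(I-\hat A)\Psi a-\Psi_0a'\|\le\frac{\|\eta\|}{\sqrt{3b}}=O(\kappa/R)\|a\|.$$

Combine this with (9) and with $\|(\Psi-\Psi_0)\mathcal L_\square\|=O(mR^{-2})=O(R^{-1})$. $\square$

### C.3 The filter

Let $g(t)=\cos\big(\tfrac\pi4(m-1-t)\big)$. The function $\lambda\mapsto g((1-\lambda)/\kappa)$ is a cosine of frequency $\pi/(4\kappa)$. Its Taylor polynomial at zero, of degree $K=\lceil6/\kappa\rceil=O(R^{57})$, has error at most $2^{-K}$ on $[-1,1]$. Dividing by $1+2^{-K}$ gives a filter $P$.

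For a sign vector $a$ on the cube, let $\bar a$ equal $a_u$ on $B_u$ and $+1$ in the interior of the links.

**Lemma 9.** *For all sign vectors $a_1,a_2$ on the cube,*

$$N^{-1}\,\bar a_1^TP(\hat A)\,\bar a_2=2^{-m}a_1^Tg(\mathcal L_\square)\,a_2+O(R^{-1/2}).$$

*Proof.* For Hermitian $X$ and $Y$, Duhamel's formula gives $\|e^{itX}\Psi-\Psi e^{itY}\|\le|t|\,\|X\Psi-\Psi Y\|$. Apply it with $t=\pm\pi/4$, $X=\kappa^{-1}(I-\hat A)$ and $Y=\mathcal L_\square$. Lemma 8 then yields

$$\|\Psi_0^TP(\hat A)\Psi_0-g(\mathcal L_\square)\|=O(R^{-1}).$$

For a sign vector $a$, the vector $2^{-m/2}\Psi_0a$ equals $a_u/\sqrt{2^mb}$ at each node of degree two in $B_u$. The remaining nodes form an $O(1/R)$ fraction of $H$, and its entries there are $O(N^{-1/2})$. By (8), $\|N^{-1/2}\bar a-2^{-m/2}\Psi_0a\|=O(R^{-1/2})$, and the claim follows. $\square$

### C.4 Reduction from Forrelation

For $f_1,f_2:\{0,1\}^m\to\{\pm1\}$, put

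$$\Phi=2^{-3m/2}\sum_{u,v}f_1(u)(-1)^{u\cdot v}f_2(v).$$

Aaronson and Ambainis [9] prove that distinguishing $|\Phi|\le1/100$ from $\Phi\ge3/5$ with bounded error requires $\Omega(2^{m/2}/m)$ randomized queries.

The quantum walk on the cube is exactly uniform at time $\pi/4$ [24]. Indeed, the cube adjacency matrix $mI-\mathcal L_\square$ is a sum of commuting bit flips, so $e^{i\pi(mI-\mathcal L_\square)/4}$ has entries $2^{-m/2}i^{|u\oplus v|}$. Multiplying by $e^{-i\pi/4}$ and taking real parts gives

$$g(\mathcal L_\square)_{uv}=2^{-(m+1)/2}(-1)^{\chi(u\oplus v)},\qquad\chi(u)=\sum_{i<j}u_iu_j\bmod2.$$

Over $\mathbb F_2$ we have $\chi(u\oplus v)=\chi(u)+\chi(v)+u\cdot\varpi(v)$, where $\varpi(v)=v+|v|\mathbf 1$. Since $m$ is even, $\varpi$ is an involution. Set

$$a_1(u)=(-1)^{\chi(u)}f_1(u),\qquad a_2(v)=(-1)^{\chi(v)}f_2(\varpi(v)).$$

Then $2^{-m}a_1^Tg(\mathcal L_\square)a_2=\Phi/\sqrt2$.

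Encode $\bar a_1$ in the labels and $\bar a_2$ in the features, with $|0\rangle$ for $+1$ and $|1\rangle$ for $-1$. The inner product of a label and a feature is then half of one plus the product of their signs. Apply Lemma 9 to $(a_1,a_2)$ and to the pair of all-ones vectors. Since eight divides $m$, we have $g(0)=1/\sqrt2$, and for $U=I$ we obtain

$$L=-\frac{1+\Phi}{2\sqrt2}+O(R^{-1/2}).\tag{12}$$

For large $c_0$, the last term is at most $1/20$ in modulus. The main terms in the two cases differ by at least $0.59/(2\sqrt2)>1/5$. An estimate within $1/20$ therefore decides Forrelation. The graph and filter do not depend on $f_1,f_2$, and each node query needs at most one query to each function. The lower bound is thus $\Omega(2^{m/2}/m)=\Omega(\sqrt n/R^{20})$. Finally, $N\ge2^mb=\Omega(n/R^3)$. This proves Theorem 2. $\square$

The data and the filter are real, so the ansatz $e^{-i\theta Z}$ gives $L(\theta)=L(0)\cos\theta$. By (12), $|L(0)|\ge0.3$ in both cases. Hence $\mathrm{Var}(\partial_\theta L)=L(0)^2/2\ge1/25$.

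## D The dichotomy and memory bounds

### D.1 Proof of Theorem 3

Assume (i). By Lemma 10, an $n$-node $h$-expander in $\mathcal G$ satisfies $hn/6=O(n^{1-\alpha})$. Since $\mathcal G$ is closed under subgraphs, $\mathrm{ex}_h(G)=O(h^{-1/\alpha})$ for all its members. Theorem 1 now gives (ii). Task (a) with a small constant $\varepsilon$ shows that (ii) implies (iii).

Assume (iii). Take an $h$-expander in $\mathcal G$ on $n\ge2$ nodes, and put $R=\lceil c_0\log n/h\rceil$. Either $n<R^{40}$, or Theorem 2 applies and gives $\sqrt n/R^{20}\le\mathrm{poly}(R)$. In both cases $n\le R^{O(1)}$, with a constant depending only on $\mathcal G$. It follows that $h\le c_3n^{-\alpha}$ for some constants $c_3,\alpha>0$.

Now let $G\in\mathcal G$ have $n$ nodes, with $n$ large, and put $h=2c_3(2n/3)^{-\alpha}\le1$. No subgraph with more than $2n/3$ nodes is an $h$-expander. While that many nodes remain, choose a set $X$ of at most half of them with fewer than $h|X|$ remaining outside neighbors. Discard $X$ and move those neighbors into a separator.

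The final separator has at most $hn=O(n^{1-\alpha})$ nodes. Each component of its complement lies in one discarded set or in the final remainder, so it is balanced. This proves (i). $\square$

### D.2 Proof of Proposition 4

The queries in task (a) are nonadaptive. The classical algorithm can therefore choose its nodes before the stream and track only their bits.

For the lower bound we use [25, Theorem 1.7]. Suppose $(f_1,f_2)$ is the entrywise product of sign vectors held by two parties. Distinguishing $\Phi\ge1/(200\ln2^m)$ from $\Phi\le1/(400\ln2^m)$ then requires $2^{m/3}/\mathrm{poly}(m)$ bits of randomized communication.

In the encoding of Appendix C.4, the first party streams the flips for its own signs and for the fixed signs $(-1)^\chi$. It sends the memory state to the second party, which streams its flips. For large $c_1$ and small $c_2$, (12) shows that an estimate within $c_2/\log n$ distinguishes the two cases. The memory is therefore at least $n^{1/3}/\mathrm{poly}(R)$.

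The quantum algorithm keeps $O(\log^2n)$ copies of $(|0\rangle|\psi_X\rangle+|1\rangle|\psi_Y\rangle)/\sqrt2$. Each update is a controlled bit flip on every copy. At the end it runs one Hadamard test per copy, and it uses $O(\log^3n)$ qubits in total. $\square$

## E Helper lemmas

**Lemma 10.** *Every balanced separator $S$ of an $n$-node $h$-expander has $|S|\ge hn/6$.*

*Proof.* We may assume $|S|<n/6$. We find a union $X$ of components of the complement of $S$ with $n/6\le|X|\le n/2$. If one component has more than $n/2$ nodes, take all the others. Otherwise, add components in decreasing order of size until the total first reaches $n/6$. All outside neighbors of $X$ lie in $S$, so $|S|\ge h|X|\ge hn/6$. $\square$

**Lemma 11.** *An $\ell$-subdivision of a subcubic $h_0$-expander $\Gamma$ is an $h_0/(15\ell)$-expander.*

*Proof.* Let $X$ contain at most half the nodes of the subdivision, and let $k$ edges leave it. One of $X$ and its complement, say $X'$, contains at most half of the original nodes of $\Gamma$. Call this set of original nodes $X_0$. Each edge of $\Gamma$ leaving $X_0$ corresponds to a path containing one of the $k$ edges, so $|X_0|\le k/h_0$.

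Every path with an interior node in $X'$ either ends in $X_0$ or contains one of the $k$ edges. Hence

$$|X|\le|X'|\le|X_0|+\ell(3|X_0|+k)\le5\ell k/h_0.$$

Since all degrees are at most three, $X$ has at least $k/3\ge h_0|X|/(15\ell)$ outside neighbors. $\square$
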